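# Statistical Guarantees for Stationary Points of Shallow Linear Networks: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Taheri, Xie, and Lederer (2025) asserts that all norm-bounded stationary points of an $\ell_1$-regularized shallow linear network have excess risk of order $n^{-1/2}$, up to logarithms. We show that this theorem is false as stated, so that no proof of it at full strength exists. The zero network is stationary for every data set, and its excess risk can be constant. We then prove the asserted bound, with the same constant and probability, for every such stationary point whose largest outer weight reaches an explicit threshold. The threshold is optimal up to a numerical factor. The proof uses one stationarity equation, Hölder's inequality, and Bernstein's inequality. We also determine exactly the targets for which the original statement is true, and we show that the worst-case rate of nonzero local minima is $n^{-1/3}$, up to logarithms.

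## 1 Introduction

Training a neural network rarely comes with a certificate of global optimality. Risk bounds are therefore most useful when they require only stationarity. Taheri et al. (2025, Theorem 1) state such a bound for linear networks with one hidden layer and an $\ell_1$-penalty on all weights. Their argument enlarges and rescales the network, studies the population Hessian along a segment, and controls an empirical process by peeling.

That statement needs a correction. A network with two layers is quadratic in its weights, so the gradient of the loss vanishes at the origin. The origin is thus a stationary point whatever the data are, and it does not learn the target.

The corrected statement has a much shorter proof than the original argument. Stationarity in the inner layer says that the residuals have small correlation with every input coordinate, provided that one outer weight is not small. Small residual correlations yield a risk bound by Hölder's inequality, as they do for the lasso. No Hessian, rescaling, symmetrization, or peeling is needed.

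**Paper contribution.**

1. We disprove the published theorem (Theorem 1) and locate the gap in its proof (Example 2).
2. We prove its bound under one added condition, and we characterize the targets for which no condition is needed (Theorem 2 and Corollary 1). The bound extends to approximate stationary points (Theorem 3).
3. We show that the added condition is sharp, and we find the worst-case rate of nonzero local minima (Theorem 4 and Proposition 1).

**Paper outline.** Section 2 contains the counterexample and the corrected guarantees. Section 3 treats local minima and sharpness. Section 4 reviews earlier work, Section 5 states the two lemmas behind the results, and Section 6 concludes. Examples and proofs are in the Appendix. The complete proof of the corrected main theorem consists of Sections B.2–B.4.

**Notations.** For vectors and matrices alike, $\|\cdot\|_1$ is the sum and $\|\cdot\|_\infty$ the maximum of the absolute entries. The $j$th row of a matrix $\Theta=(\theta_{jk})$ is $\theta_j^\top$. The sample size is $n\ge2$, and
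$$R:=\sqrt{\log n},\qquad\text{so that}\quad 2R^2\ge1 .$$

## 2 Statistical guarantees for shallow linear neural networks

We work in the setting of Taheri et al. (2025). The data are i.i.d. copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=f[x]+u$. A network with parameters $\beta=(\gamma,\Theta)\in\mathcal B:=\mathbb R^w\times\mathbb R^{w\times d}$ computes $x\mapsto\gamma^\top\Theta x$ and has $p:=w+wd$ weights. Its parameters are *reasonable* if $\|\gamma\|_1\le R$ and $\|\Theta\|_1\le R$.

**Assumption 1 (Model Assumptions).**

1. The target is $f[x]=\gamma^{*\top}\Theta^*x$ for a reasonable $\beta^*=(\gamma^*,\Theta^*)$.
2. The input $x$ is centered and sub-Gaussian, and its coordinates are independent.
3. The noise $u\sim\mathcal N(0,\sigma^2)$ is independent of $x$.

The empirical risk, the population risk, and the objective with tuning parameter $r>0$ are
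$$\operatorname{risk}_X[\beta]:=\frac1n\sum_{i=1}^n(y_i-\gamma^\top\Theta x_i)^2,\qquad \operatorname{risk}[\beta]:=\mathbb E(y-\gamma^\top\Theta x)^2,\qquad F[\beta]:=\operatorname{risk}_X[\beta]+r\|\beta\|_1 .$$
A point $\tilde\beta=(\tilde\gamma,\tilde\Theta)$ is *stationary* if some subgradient $z\in\partial\|\tilde\beta\|_1$ satisfies
$$\bigl(\nabla\operatorname{risk}_X[\tilde\beta]+rz\bigr)^\top(\beta-\tilde\beta)\ge0\qquad\text{for all }\beta\in\mathcal B. \tag{1}$$

Both risks depend on $\beta$ only through the regression vector $b:=\Theta^\top\gamma$. We write $\tilde b$ and $b^*$ for the regression vectors of $\tilde\beta$ and $\beta^*$. With $\Sigma:=\mathbb E[xx^\top]$, the excess risk is
$$\mathcal E[\beta]:=\operatorname{risk}[\beta]-\operatorname{risk}[\beta^*]=(b^*-b)^\top\Sigma\,(b^*-b). \tag{2}$$
Reasonable parameters satisfy
$$\|b\|_1\le\|\gamma\|_\infty\|\Theta\|_1\le R^2. \tag{3}$$

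The oracle tuning parameter is
$$r_{\rm orc}:=\nu(\log n)^{3/2}\sqrt{\frac{\log(np)}{n}},$$
with a constant $\nu$ determined by the laws of $x$ and $u$. Our results hold for any $\nu\ge\nu_0:=48CK^2$. Here $K>0$ bounds the sub-Gaussian norms of $u$ and of the coordinates of $x$, and $C\ge1$ is the absolute constant in Bernstein's inequality (9) below.

The published statement reads as follows.

**Claim (Taheri et al., 2025, Theorem 1).** *Under Assumption 1 and for $r\ge r_{\rm orc}$, with probability at least $1-1/(2n)$, every reasonable stationary point satisfies*
$$\operatorname{risk}[\tilde\beta]\le\operatorname{risk}[\beta^*]+5r\sqrt{\log n}. \tag{4}$$

**Theorem 1 (Failure at the Zero Network).** *For every data set and every $r>0$, the origin is a reasonable stationary point and a strict local minimum of $F$. Under Assumption 1, its excess risk is $\mathbb Ef[x]^2$. In particular, the Claim is false for every choice of $\nu\in(0,\infty)$.*

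For a concrete instance, take $d=w=1$, standard normal $x$ and $u$, and $\gamma^*=\Theta^*=1$. Assumption 1 holds for $n\ge3$. At the origin and with $r=r_{\rm orc}$, inequality (4) becomes
$$1\le5\nu(\log n)^2\sqrt{\frac{\log(2n)}{n}}, \tag{5}$$
which is false for all large $n$. The failure has probability one, and changing constants or logarithmic factors does not remove it.

The next theorem is our replacement for the Claim.

**Theorem 2 (Corrected Guarantees for Reasonable Stationary Points).** *Under Assumption 1 and for $r\ge r_{\rm orc}$, with probability at least $1-1/(2n)$, every reasonable stationary point has the following properties.*

*(a) If $\tilde\gamma\ne0$, then*
$$\mathcal E[\tilde\beta]\le\frac r2\left(\sqrt{\log n}+\frac{\|b^*\|_1}{\|\tilde\gamma\|_\infty}\right). \tag{6}$$

*(b) The bound (4) holds whenever*
$$\|\tilde\gamma\|_\infty\ge\frac{\|b^*\|_1}{9\sqrt{\log n}}. \tag{7}$$

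*(c) In all cases, $\mathcal E[\tilde\beta]\le\max\bigl\{\mathbb Ef[x]^2,\ \tfrac12r\sqrt{\log n}\bigr\}$.*

For $r=r_{\rm orc}$, part (b) gives the published rate $(\log n)^2\sqrt{\log(np)/n}$. For a fixed target, the threshold in (7) tends to zero as $n$ grows. By (3), a sufficient condition for (7) is
$$\|\tilde b\|_1\ge\|b^*\|_1/9 .$$
So on the event of the theorem, (4) can fail only if the fitted regression vector has less than one ninth of the $\ell_1$-norm of the target.

There are two ways to obtain (4) for *all* reasonable stationary points. One restricts the target, and the other restricts the parameter space.

**Corollary 1 (Guarantees for All Reasonable Stationary Points).** *Let Assumption 1 hold, and let $r\ge r_{\rm orc}$.*

*(a) The conclusion of the Claim holds if and only if $\mathbb Ef[x]^2\le5r\sqrt{\log n}$.*

*(b) The conclusion of the Claim holds for every target if the parameter space $\mathcal B$ is replaced, also in (1), by the half-space $\mathcal B_+:=\{\beta\in\mathcal B:\gamma_1\ge\sqrt{\log n}/9\}$.*

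Part (a) says that the Claim is true exactly when the zero predictor already meets its bound. Part (b) repairs it by constraining a single weight. This costs no expressivity, because the reasonable points of $\mathcal B_+$ and of $\mathcal B$ represent the same functions, namely those with $\|b\|_1\le R^2$.

The published bound for approximate stationary points (Taheri et al., 2025, Theorem 2) also holds under (7), again with its original constant.

**Theorem 3 (Corrected Guarantees for Approximate Stationary Points).** *On the event of Theorem 2, let $\tilde\beta$ be a reasonable stationary point that satisfies (7), and let $\tau\ge0$. Then every reasonable $\beta$ with $F[\beta]\le F[\tilde\beta]+\tau$ satisfies*
$$\operatorname{risk}[\beta]\le\operatorname{risk}[\beta^*]+8r\sqrt{\log n}+\tau .$$

## 3 Statistical guarantees for local minima

Excluding only the origin does not save the Claim, since nonzero stationary points can have constant excess risk as well (Example 1). Nonzero *local minima* behave better.

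**Theorem 4 (Guarantees for Nonzero Local Minima).** *On the event of Theorem 2, every reasonable local minimum $\tilde\beta\ne0$ of $F$ satisfies*
$$\mathcal E[\tilde\beta]\le\tfrac12r\sqrt{\log n}+\tfrac12\nu_0^{1/3}r^{2/3}\|b^*\|_1 .$$

For $r=r_{\rm orc}$, this is the rate $n^{-1/3}$, up to logarithms. The following family of examples shows that this rate and condition (7) are both sharp.

**Proposition 1 (Local Minima That Attain the Bounds).** *Let $w=1$ and $\sigma=1$, let $x$ be uniform on $\{-1,1\}^d$, and suppose that $\log(np)\le n$ and $r\ge r_{\rm orc}$. Let $a>0$ and $T:=(d-1)r/(8a)$ satisfy*
$$a^3\ge r\qquad\text{and}\qquad2a^2\le T\le R^2/2. \tag{8}$$
*Then the target $b^*=\bigl(2a^2,\frac r{8a},\dots,\frac r{8a}\bigr)^\top$ satisfies Assumption 1. With probability at least $1-1/(2n)$, the objective has a reasonable strict local minimum with $\tilde\gamma\in(a,2a)$ and*
$$\mathcal E[\tilde\beta]\ge\frac{rT}{8a}\ge\frac{r\|b^*\|_1}{16\|\tilde\gamma\|_\infty}.$$

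Hence the second term in (6) is attained up to a factor of 8.

Two special cases are of interest. Take $r=r_{\rm orc}$ and $d=\lceil n^{1/3}(\log n)^{-4/3}\rceil$. The constant $K$ does not depend on $d$ here, so we keep $\nu$ fixed, and $r\asymp(\log n)^2/\sqrt n$.

- For $a=r^{1/3}$, we have $T\asymp1$ and $\|b^*\|_1\asymp1$, and (8) holds for large $n$. The excess risk is at least of order $r^{2/3}$. This matches Theorem 4 and shows that the Claim fails even for nonzero strict local minima.
- For $a^2=(d-1)r/(328R)$, we have $a=n^{-1/12+o(1)}$ and $T=41Ra$, and (8) again holds for large $n$. The excess risk is at least $41rR/8>5rR$, while $\|b^*\|_1\le42Ra<42R\tilde\gamma$. Thus the number 9 in (7) cannot be replaced by 42.

## 4 Related literature

The closest work is Taheri et al. (2025), from which we take the model, the definitions, and the form of the bounds. Their Example 1 already exhibits the origin as a suboptimal local minimum for a data set of two points, but it does not note the conflict with their theorem. We know of no earlier correction. Guarantees for global optima of regularized networks appear in Taheri et al. (2021). Loh and Wainwright (2015) treat stationary points under restricted strong convexity, and Zhang et al. (2017) construct local minima with slow prediction rates in sparse regression.

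It is well known that regularization can create a local minimum at zero. Ziyin et al. (2022) prove this for weight decay with at least two hidden layers, and they also use the balance between layers that appears in our proof of Theorem 4. Chakravarty et al. (2026) describe the same effect whenever the degree of the penalty is below the number of layers, which is the situation here. The correspondence between penalties on factors and nonconvex penalties on their products is developed by Tibshirani (2021) and Kolb et al. (2026), among others.

Our tools are classical as well. Controlling risks on an $\ell_1$-ball through entrywise deviations of second moments goes back to Greenshtein and Ritov (2004); see also Chatterjee (2013). The proof of (6) adapts the usual slow-rate argument for the lasso, with $r/\|\tilde\gamma\|_\infty$ in the role of the tuning parameter. The idea behind Theorem 4, that second-order conditions keep nonzero local minimizers away from zero, comes from the work of Chen et al. (2010) on $\ell_q$-penalties with $q<1$.

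## 5 Technical results

Theorem 2 rests on one deterministic and one probabilistic fact about the correlations between residuals and inputs.

**Additional notations.** Let $\widehat\Sigma:=\frac1n\sum_ix_ix_i^\top$. For $b\in\mathbb R^d$, let
$$g(b):=\frac2n\sum_{i=1}^n(y_i-b^\top x_i)\,x_i,\qquad e(b):=g(b)-2\Sigma(b^*-b).$$
Thus $g$ is the negative gradient of the empirical risk as a function of $b$, and $e$ is the deviation of $g$ from its mean.

**Lemma 1 (Stationarity in the Inner Layer).** *Every stationary point, on $\mathcal B$ or on $\mathcal B_+$, satisfies*
$$\|\tilde\gamma\|_\infty\|g(\tilde b)\|_\infty\le r\qquad\text{and}\qquad g(\tilde b)^\top\tilde b=r\|\tilde\Theta\|_1 .$$

**Lemma 2 (Concentration of the Residual Correlations).** *Let Assumption 1 hold, let $r\ge r_{\rm orc}$, and suppose that $\log(np)\le n$. With probability at least $1-1/(2n)$,*
$$\sup_{\|b\|_1\le R^2}\|e(b)\|_\infty\le\frac r{2R}\qquad\text{and}\qquad\|\widehat\Sigma\|_\infty\le\frac{\nu_0}4 .$$

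The only external result we use is Bernstein's inequality for products (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3, with centering). Write $\|U\|_{\psi_2}:=\inf\{t>0:\mathbb E\exp(U^2/t^2)\le2\}$. There is an absolute constant $C\ge1$ such that i.i.d. pairs $(U_i,V_i)$ with $\|U_i\|_{\psi_2},\|V_i\|_{\psi_2}\le K$ satisfy, for all $s>0$,
$$\mathbb P\left(\Bigl|\frac1n\sum_{i=1}^nU_iV_i-\mathbb E[U_1V_1]\Bigr|>CK^2\max\Bigl\{\sqrt{\frac sn},\frac sn\Bigr\}\right)\le2\exp(-s). \tag{9}$$
The definition of the norm also gives $\mathbb EU^2\le\|U\|_{\psi_2}^2$, and hence $\|\Sigma\|_\infty\le K^2$.

## 6 Discussion

Upper bounds on the weights do not make a stationary point generalize, but one additional lower bound does. With it, the published rate follows from an elementary argument. That argument needs neither independent coordinates nor Gaussian noise: sub-Gaussian coordinates, sub-Gaussian noise, and $\mathbb E[ux]=0$ suffice.

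The counterexample also affects the other main results of Taheri et al. (2025).

- Their Theorem 2 fails at the origin with $\tau=0$.
- Their Theorem 3, on ReLU networks, fails for $d=w=1$, standard normal $x$, and $f[x]=\max\{x,0\}$. The orthogonality conditions are then empty, and the origin is stationary with excess risk $1/2$.
- Their Theorem 4, on heavy-tailed noise, fails for $f[x]=x$ in the same way as (5).

We do not give replacements for the last two statements. Finding an analog of (7) for ReLU networks is a natural next step.

## A Appendix: Examples

**Example 1 (A Nonzero Stationary Point With Constant Excess Risk).** Let $n\ge3$, $d=w=1$, $f[x]=x$, and $\sigma=1$, and let $x$ be uniform on $\{-1,1\}$. Then $\rho:=\frac1n\sum_ix_iy_i\sim\mathcal N(1,1/n)$, so $\rho\ge3/4$ with probability tending to one.

For $t>0$, the point $(t,t)$ is stationary exactly when $2t(\rho-t^2)=r$. If $\rho\ge3/4$ and $r<1/2$, the left-hand side vanishes at $t=0$ and exceeds $r$ at $t=r$. There is therefore a reasonable stationary point with $0<t<r$. Its excess risk is $(1-t^2)^2\ge9/16$.

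**Example 2 (The Gap in the Published Proof).** Taheri et al. (2025, Appendix B.1) expand the population risk along the segment from $\tilde\beta$ to $\beta^*$, with second-order remainder $m/2$. They argue that $m\ge0$ after the rescaling $(\gamma,\Theta)\mapsto(\gamma/c,c\Theta)$ with $c$ large. However, this map is linear and preserves the risk. The risk along the segment, and hence $m$, does not depend on $c$.

In the instance behind (5), the rescaled segment is $(t/c,ct)$, $t\in[0,1]$. The risk along it is $\phi(t)=1+(1-t^2)^2$, so
$$m=2\bigl(\phi(1)-\phi(0)-\phi'(0)\bigr)=-2\qquad\text{for every }c .$$
Their Proposition 1 supplies a suitable $c$ for each *fixed* direction, but it is applied to a direction that depends on $c$, here proportional to $(1/c,c)$. At the intermediate point $t=1/\sqrt6$, its hypothesis becomes $c^2\ge2c^4+20c^2$, which no $c\ge1$ satisfies.

## B Appendix: Proofs for stationary points

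### B.1 Proof of Theorem 1

By the chain rule,
$$\frac{\partial}{\partial\theta_{jk}}\operatorname{risk}_X[\beta]=-\gamma_j\,g_k(b),\qquad\frac{\partial}{\partial\gamma_j}\operatorname{risk}_X[\beta]=-\theta_j^\top g(b). \tag{10}$$
All of these derivatives vanish at $\beta=0$, so (1) holds there with $z=0$. The origin is reasonable, and by (2) its excess risk is $b^{*\top}\Sigma b^*=\mathbb Ef[x]^2$. The Claim would therefore imply (5), whose right-hand side tends to zero.

For strict local minimality, convexity of the empirical risk in $b$ and the bound $\|b\|_1\le\|\beta\|_1^2$ give
$$F[\beta]-F[0]\ge r\|\beta\|_1-g(0)^\top b\ge r\|\beta\|_1-\|g(0)\|_\infty\|\beta\|_1^2 .$$
The right-hand side is positive for all small $\beta\neq0$. ∎

### B.2 Proof of Theorem 2

Let $\Delta:=b^*-\tilde b$, so that $\|\Delta\|_1\le2R^2$ by (3).

If $\log(np)>n$, then $r\ge\nu_0R^3$. In this case every reasonable $\beta$, stationary or not, satisfies
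$$\mathcal E[\beta]\le\|\Sigma\|_\infty(2R^2)^2\le4K^2R^4\le rR/2. \tag{11}$$
All three parts then hold with probability one. Otherwise, we work on the event of Lemma 2 and write $g:=g(\tilde b)$ and $e:=e(\tilde b)$. By definition, $2\Sigma\Delta=g-e$.

*Part (a).* We apply 1. identity (2), 2. the inequality $g^\top\tilde b\ge0$ from Lemma 1 together with Hölder's inequality, and 3. the sup-norm bounds of Lemmas 1 and 2:
$$\begin{aligned}
2\,\mathcal E[\tilde\beta]&=g^\top b^*-g^\top\tilde b-e^\top\Delta\\
&\le\|g\|_\infty\|b^*\|_1+\|e\|_\infty\|\Delta\|_1\\
&\le\frac{r\|b^*\|_1}{\|\tilde\gamma\|_\infty}+rR .
\end{aligned}$$

*Part (b).* If $\tilde\gamma\ne0$, then (6) and (7) give $\mathcal E[\tilde\beta]\le\frac r2(R+9R)=5rR$. If $\tilde\gamma=0$, then (7) forces $b^*=0=\tilde b$, and the excess risk is zero.

*Part (c).* We expand $b^*=\tilde b+\Delta$ and then use both lemmas and $\|\tilde b\|_1\le R\|\tilde\Theta\|_1$:
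$$\mathbb Ef[x]^2-\mathcal E[\tilde\beta]=\tilde b^\top\Sigma\tilde b+(g-e)^\top\tilde b\ge r\|\tilde\Theta\|_1-\frac r{2R}\,R\|\tilde\Theta\|_1\ge0 .$$
∎

### B.3 Proof of Lemma 1

The matrix $\Theta$ is unconstrained in both parameter spaces. Hence (1) and (10) give
$$\tilde\gamma_j\,g_k(\tilde b)=rz_{jk}\qquad\text{for all }j,k, \tag{12}$$
where $|z_{jk}|\le1$ and $z_{jk}\tilde\theta_{jk}=|\tilde\theta_{jk}|$. Taking the largest absolute value in (12) proves the first assertion. Multiplying (12) by $\tilde\theta_{jk}$ and summing over $j$ and $k$ proves the second. ∎

### B.4 Proof of Lemma 2

Let $\delta:=3CK^2\sqrt{\log(np)/n}$, so that $r\ge16R^3\delta$. We apply (9) with $s=3\log(np)$ to the $d^2+d\le p^2$ entries of $\widehat\Sigma$ and $\frac1n\sum_iu_ix_i$. Since $\log(np)\le n$, a union bound yields
$$\|\widehat\Sigma-\Sigma\|_\infty\le\delta\qquad\text{and}\qquad\Bigl\|\frac1n\sum_{i=1}^nu_ix_i\Bigr\|_\infty\le\delta$$
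outside an event of probability at most $2p^2(np)^{-3}\le1/(2n)$.

When these bounds hold, every $b$ with $\|b\|_1\le R^2$ satisfies
$$\|e(b)\|_\infty=\Bigl\|2(\widehat\Sigma-\Sigma)(b^*-b)+\frac2n\sum_{i=1}^nu_ix_i\Bigr\|_\infty\le2\delta(2R^2+1)\le8\delta R^2\le\frac r{2R}.$$
Moreover, $\|\widehat\Sigma\|_\infty\le K^2+\delta\le4CK^2\le\nu_0/4$. ∎

### B.5 Proof of Corollary 1

*Part (a).* If $\mathbb Ef[x]^2\le5rR$, then Theorem 2(c) gives (4). Otherwise, the origin violates (4) for every data set by Theorem 1.

*Part (b).* The proof of Theorem 2 uses stationarity only through Lemma 1, which also holds on $\mathcal B_+$. Condition (7) is automatic there, because $\|\tilde\gamma\|_\infty\ge R/9\ge\|b^*\|_1/(9R)$ by (3). ∎

### B.6 Proof of Theorem 3

By (11), we may assume that $\log(np)\le n$ and work on the event of Lemma 2. As a function of $b$, the difference $\operatorname{risk}-\operatorname{risk}_X$ has gradient $e(b)$. On the convex set $\{\|b\|_1\le R^2\}$, it therefore varies by at most $\frac r{2R}\cdot2R^2=rR$.

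The hypothesis on $F$ gives
$$\operatorname{risk}_X[\beta]-\operatorname{risk}_X[\tilde\beta]\le r\|\tilde\beta\|_1+\tau\le2rR+\tau .$$
Hence $\operatorname{risk}[\beta]\le\operatorname{risk}[\tilde\beta]+3rR+\tau$, and Theorem 2(b) completes the proof. ∎

## C Appendix: Proofs for local minima

### C.1 Proof of Theorem 4

By (11), we may again work on the event of Lemma 2. A local minimum of the sum of a smooth and a convex function is stationary. We multiply the stationarity equations for $\gamma_j$ and for $\theta_j$ by $\tilde\gamma_j$ and $\tilde\theta_j^\top$, respectively. By (10), this gives
$$r|\tilde\gamma_j|=\tilde\gamma_j\tilde\theta_j^\top g(\tilde b)=r\|\tilde\theta_j\|_1\qquad\text{for all }j .$$
Since $\tilde\beta\ne0$, it follows that $a:=\|\tilde\gamma\|_\infty>0$. Fix $j$ with $|\tilde\gamma_j|=\|\tilde\theta_j\|_1=a$.

Now multiply both $\tilde\gamma_j$ and $\tilde\theta_j$ by $\sqrt t$, where $t>0$. Up to an additive constant, the objective becomes
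$$h(t)=\frac1n\sum_{i=1}^n\bigl(y_i-\tilde b^\top x_i-(t-1)\tilde\gamma_j\tilde\theta_j^\top x_i\bigr)^2+2ra\sqrt t .$$
This function has a local minimum at $t=1$, so
$$0\le h''(1)=2a^2\,\tilde\theta_j^\top\widehat\Sigma\tilde\theta_j-\frac{ra}2\le\frac{\nu_0a^4}2-\frac{ra}2 .$$
Thus $a\ge(r/\nu_0)^{1/3}$. Inserting this into (6) proves the theorem. ∎

### C.2 Proof of Proposition 1

By (8), we have $a\le R/2$ and $\|b^*\|_1=2a^2+T\le2T\le R^2$. Assumption 1 therefore holds with $\gamma^*=R$ and $\Theta^*=b^{*\top}/R$. Here $\Sigma$ is the identity matrix. We work on the event of Lemma 2 and proceed in three steps.

*Step 1: a minimum in two coordinates.* Let $\rho:=g_1(0)/2=2a^2+e_1(0)/2$. Then
$$|\rho-2a^2|\le\frac r{4R}\le\frac{a^3}{4R}\le\frac{a^2}8 .$$
For $\gamma,\theta>0$ and $\Theta=(\theta,0,\dots,0)$, the objective equals
$$G(\gamma,\theta):=F[0]-2\rho\gamma\theta+\gamma^2\theta^2+r(\gamma+\theta).$$
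The gradient of $G$ vanishes at $(t,t)$ when $2t(\rho-t^2)=r$. The left-hand side is at least $7a^3/4>r$ at $t=a$, and it is negative at $t=2a$. So there is a solution $t\in(a,2a)$.

The Hessian of $G$ at $(t,t)$ has the eigenvalues $6t^2-2\rho>0$ and $2\rho-2t^2=r/t>0$. Hence $(t,t)$ is a strict local minimum of $G$. We set $\tilde\gamma:=t$ and $\tilde\Theta:=(t,0,\dots,0)$. This point is reasonable because $t<2a\le R$.

*Step 2: the remaining coordinates.* For $k\ge2$,
$$\Bigl|\frac{\partial}{\partial\theta_{1k}}\operatorname{risk}_X[\tilde\beta]\Bigr|=t\,\bigl|2b_k^*+e_k(\tilde b)\bigr|<2a\Bigl(\frac r{4a}+\frac r{2R}\Bigr)\le r .$$
By continuity, these derivatives are bounded in absolute value by some $r'<r$ on a small box around $\tilde\beta$. On that box,
$$F[\beta]\ge G(\gamma,\theta_{11})+(r-r')\sum_{k\ge2}|\theta_{1k}| .$$
Together with Step 1, this shows that $\tilde\beta$ is a strict local minimum of $F$.

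*Step 3: the excess risk.* The coordinates $k\ge2$ of $\tilde b$ vanish. Using (2), $T\ge\|b^*\|_1/2$, and $\tilde\gamma>a$, we conclude that
$$\mathcal E[\tilde\beta]\ge(d-1)\Bigl(\frac r{8a}\Bigr)^2=\frac{rT}{8a}\ge\frac{r\|b^*\|_1}{16\|\tilde\gamma\|_\infty}.$$
∎
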